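# COMPACT TOPOLOGIES FOR THE ARG MIN MULTIFUNCTION WITHOUT LOCAL COMPACTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $L(X)$ be the set of extended real valued lower semicontinuous functions on a Hausdorff space $X$. Beer and Kenderov showed that the epi-topology gives arg min a closed graph only when $X$ is locally compact. We show that for every analytic metrizable $X$, for instance separable Hilbert space, $L(X)$ has a compact metrizable topology for which $(f,x)\to f(x)$ is lower semicontinuous, $f\to\inf f$ is continuous, and arg min has closed graph. Under $V=L$ this fails for some coanalytic set of reals. Such a topology can make both $f\to f\vee 0$ and $f\to f\wedge 0$ continuous only if $X$ is locally compact. The construction also answers five questions of A. W. Miller on uniquely universal open sets.

*Key words and phrases.* arg min multifunction, lower semicontinuous function, epi-topology, analytic space, uniquely universal set.

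## 1. Introduction

Write $L(X)$ for the lower semicontinuous (l.s.c.) functions from a nonempty space $X$ to $[-\infty,\infty]$, and $\arg\min f$ for the set where $f$ attains its infimum. Two properties of a topology on $L(X)$ account for the stability of minimizers.

**DEFINITION.** A topology on a family $M\subset L(X)$ is *jointly l.s.c.* if $(f,x)\to f(x)$ is l.s.c. on $M\times X$. A topology on $L(X)$ is *variational* if it is jointly l.s.c. and $f\to\inf f$ is upper semicontinuous.

For a variational topology the set $\{(f,x):f(x)>\inf f\}$ is open, so arg min has closed graph. The standard example is the epi-topology $\tau_e$ over a locally compact Hausdorff space, that is, the Fell topology on epigraphs. It is variational, and it is also compact Hausdorff [1, 3]. Thus every net of minimization problems has a convergent subnet, along which limits of minimizers solve the limit problem.

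Beer and Kenderov [3] proved that over any other Hausdorff space, the graph of arg min fails to be $\tau_e$-closed. Partial substitutes are known. Epiconvergence is sequentially compact over any second countable space [4, Theorem 8.5], but it need not come from a topology. Over a Polish space, the Wijsman topologies [2] are Polish, but in general not compact. We ask whether local compactness is needed for a compact Hausdorff variational topology to exist at all.

It is needed if the topology is to contain $\tau_e$, or to make continuous just two of the lattice operators studied in [3], namely $f\to f\vee0$ and $f\to f\wedge 0$ (Theorem 1). Without these demands it is not. Call a space *analytic* if it is metrizable and is a continuous image of the Baire space $\omega^\omega$. Every nonempty Borel subset of a Polish space is analytic. Our main result (Theorem 2) gives $L(X)$ a compact metrizable variational topology whenever $X$ is analytic, and even makes $f\to\inf f$ continuous. For example, there are a compact metric space $K$ and an l.s.c. function $\Phi$ on $K\times\ell_2$, with continuous value function, such that each l.s.c. function on $\ell_2$ equals $\Phi(k,\cdot)$ for exactly one $k$. The topology depends on many choices and is not canonical. Examples 1 and 2 show that the theorem fails for some set of reals, and under $V=L$ for a coanalytic one.

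The difficulty lies in the words "exactly one," and the closest earlier work concerns a problem of Hrušák. A product $K\times X$ has the *uniquely universal property* (UU) if it has an open subset whose sections over the points of $K$ list the open subsets of $X$ without repetition. Miller [9] proved that $\omega^\omega\times X$ has UU when $X$ is a noncompact metrizable space that is Polish or $\sigma$-compact. With the Cantor set $2^\omega$ as parameter space, he obtained UU for noncompact, locally compact, zero-dimensional Polish spaces, and gave a countable example that is not locally compact. Krzeszowiec [7] obtained it for $[0,1]\times\omega$ and $\mathbb R\times\omega$. Miller's Questions 12, 17, 18, 20 and 23 are as follows.

- Can $\omega^\omega\times X$ have UU while $2^\omega\times X$ does not?
- Do $2^\omega\times\omega^\omega$, $2^\omega\times\mathbb R^\omega$ and $2^\omega\times\mathbb Q$ have UU?
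- For which Borel spaces $X$ does $\omega^\omega\times X$ have UU? Is $\mathbb Q^\omega$ one of them?

Theorem 3 answers all five. The two parameter spaces are always interchangeable, and an analytic space has the property exactly when it is not compact.

The proof has two steps. The first produces a Polish parameter space. Its guiding idea, that a redundant index should be diverted to a recognizable new object, comes from Friedberg's enumeration of the recursively enumerable sets without repetition [5]. The second step passes from a Polish parameter space to a compact one. It is related to Pytkeev's theorem [10] that a Borel set which is not $\sigma$-compact has a weaker compact metrizable topology, but here joint lower semicontinuity must be preserved.

We use the standard facts on Borel and analytic sets found in [6]. We also need Hurewicz's theorem: an analytic space that is not $\sigma$-compact contains a closed copy of $\omega^\omega$ [6, 21.18]. The function $1_A$ equals $1$ on $A$ and $0$ elsewhere. For a finite sequence $s$ of nonnegative integers, $[s]$ is the set of its extensions in $\omega^\omega$.

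## 2. Results

**THEOREM 1.** *For a Hausdorff space $X$, these conditions are equivalent:*

1. *$X$ is locally compact;*
2. *$L(X)$ has a compact Hausdorff variational topology for which $f\to f\vee0$ and $f\to f\wedge0$ are continuous;*
3. *$L(X)$ has a compact Hausdorff variational topology containing $\tau_e$.*

PROOF. Under (1), the epi-topology satisfies (3), and it satisfies (2) by [3, Lemmas A and B].

Assume (2). For open $V\subset X$, put
$$\mathcal K(V)=\{f\in L(X):f\le0,\ f=0\text{ on }V\}.$$
This is the image under $h\to h\wedge0$ of the closed set $\{h:h\vee0=1_V\}$, since $f\in\mathcal K(V)$ is the image of $f+1_V$. Hence $\mathcal K(V)$ is compact. If instead (3) holds, let $\mathcal K(V)$ be the $\tau_e$-closed set $\{f:f\ge0\text{ on }V\}$. In both cases the sets $\mathcal K(V)$ are compact and closed, $\mathcal K(\bigcup V_i)=\bigcap\mathcal K(V_i)$, and $-1_{\{x\}}\in\mathcal K(V)$ whenever $x\notin V$.

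Let $x_0\in V$. The open set $\{(f,x):f(x)>-1\}$ contains $\mathcal K(V)\times\{x_0\}$. It therefore contains $\mathcal N\times U$ for some open $\mathcal N\supset\mathcal K(V)$ and some open $U\ni x_0$. If open sets $V_i$ cover $V$, compactness gives a finite union $W$ of them with $\mathcal K(W)\subset\mathcal N$. Then $U\subset W$, for a point $x\in U\setminus W$ would put $(-1_{\{x\}},x)$ in $\mathcal N\times U$. So every open cover of $V$ has a finite subfamily covering $U$.

The rest is a standard argument. Given $y\notin V$, cover $V$ by open sets whose closures miss $y$. It follows that $y\notin\overline U$, and so $X$ is regular. Any open cover of $X$ is therefore refined by the closures of the members of another open cover. Finitely many of these closures cover $\overline U$, so $\overline U$ is compact. ∎

We turn to the construction. Let $X$ be second countable, let $S$ be $[0,1]$ or $\{0,1\}$, and let $L(X,S)$ be the set of l.s.c. functions from $X$ to $S$. Let $(q_j,V_j)$, $j\in\omega$, run through all pairs consisting of a positive rational in $S$ and a member of a fixed countable base of nonempty open sets. Put
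$$e_j=q_j1_{V_j},\qquad f_a=\sup_{j\in a}e_j\quad(a\subset\omega),\qquad D=\{f_a:a\text{ finite}\},$$
where $f_\emptyset=0$. Each $f\in L(X,S)$ equals $f_{\kappa(f)}$, where $\kappa(f)=\{j:e_j\le f\}$. Thus $\kappa$ identifies $L(X,S)$ with a subspace of $2^\omega$; we call the resulting topology the *code topology*. It is jointly l.s.c.

For each nonempty open $U$, the map $f\to\inf f(U)$ is Borel in the code topology. Indeed, for a basic set $V$ we have $\inf f(V)=\sup\{q_j:V_j=V,\ j\in\kappa(f)\}$, and $U$ is a countable union of basic sets. A family $M\subset L(X,S)$ is called *hereditary* if it contains each member of $L(X,S)$ lying below a member of $M$.

**LEMMA A.** *Let $X$ be analytic, and let $M$ be a hereditary subset of $L(X,S)$ that is relatively Borel in the code topology. Then $M$ has a jointly l.s.c. Polish topology.*

PROOF. Until the last paragraph, sets of functions carry the code topology unless we say otherwise.

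We first check that $L(X,S)$ is analytic. For a sequence $\sigma=((y_n,t_n))$ in $X\times S$, let $f^\sigma$ be the largest member of $L(X,S)$ with $f^\sigma(y_n)\le t_n$ for all $n$. Then $j\in\kappa(f^\sigma)$ if and only if $e_j(y_n)\le t_n$ for all $n$. So $\sigma\to f^\sigma$ is a Borel map on the analytic space $(X\times S)^\omega$. It is onto: given $f$, take $t_n=f(y_n)$, where the $y_n$ include, for each $j\notin\kappa(f)$, a point at which $e_j$ exceeds $f$.

Since we may form topological sums, it suffices to partition $M$ into countably many sets, each having a jointly l.s.c. Polish topology. Let $X_0$ be the union of the $\sigma$-compact open subsets of $X$, and put $X_1=X\setminus X_0$. By the Lindelöf property $X_0$ is $\sigma$-compact, and hence so are its open subsets.

The first piece is $M_\infty=\{f\in M:f=0\text{ on }X_1\}$. Put $I=\{j:V_j\subset X_0\}$. A set $a$ has the form $\kappa(f)$, with $f$ vanishing on $X_1$, exactly when $a\subset I$ and
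$$e_j\le f_a\ \Longrightarrow\ j\in a\qquad(j\in I).$$
For $j\in I$, write $V_j$ as a countable union of compact sets. Then $e_j\le f_a$ means that $f_a>r$ on each of these sets, for each rational $r<q_j$. This is a $G_\delta$ condition on $a$. Consequently $\kappa(M_\infty)$ is Borel in $2^\omega$, and the code topology of $M_\infty$ has a Polish refinement [6, 13.1].

If $X_1=\emptyset$, we are done. Otherwise, $X_1$ has no isolated point, since such a point would have a $\sigma$-compact open neighborhood in $X$. Choose a dense sequence $(x_i)$ in $X_1$. By lower semicontinuity, the relatively Borel sets
$$M_i=\{f\in M:f(x_i)>0,\ f(x_k)=0\text{ for all }k<i\}$$
partition $M\setminus M_\infty$.

Fix $i$. Choose disjoint open balls $O_1,O_2,\dots$ in $X$, centered in $X_1$ and missing $x_i$, such that each neighborhood of $x_i$ contains all but finitely many of them. No closed ball centered in $X_1$ is $\sigma$-compact. By Hurewicz's theorem, each $O_n$ contains a copy of $\omega^\omega$ that is closed in $X$.

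A function $f\in M_i$ is bounded away from $0$ near $x_i$. Let $n(f)$ be the largest $n$ with $\inf f(O_n)=0$, or $0$ if there is none. The sets $C_n=\{f\in M_i:n(f)=n\}$ are relatively Borel, hence analytic, and they partition $M_i$.

We define analytic sets $A_n\subset C_n$ recursively, beginning with $A_0=C_0$. At stage $n$ we list $A_n$ without repetition, together with a subset $J_{n+1}$ of $C_{n+1}$. We then put
$$A_{n+1}=C_{n+1}\setminus J_{n+1}.$$
If $A_n$ is empty, nothing is listed and $J_{n+1}=\emptyset$.

Otherwise, choose a continuous surjection $w\to u_w$ of $\omega^\omega$ onto $A_n$. Its fibers are closed, so each has a lexicographically least member. Call all other $w$ *redundant*. The redundant $w$ form an analytic set, which is the projection on the first coordinate of a closed set $E\subset\omega^\omega\times\omega^\omega$. Identify $\omega^\omega\times\omega^\omega$ with a closed subset of $X$ lying in $O_{n+1}$. Put $E_w=E\cap(\{w\}\times\omega^\omega)$, and define
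$$h_w(x)=\begin{cases}0&\text{if }x\in E_w,\\ u_w(x)&\text{otherwise.}\end{cases}$$
Because $\{(w,x):x\in E_w\}$ is closed in $\omega^\omega\times X$, the map $(w,x)\to h_w(x)$ is l.s.c. Since $h_w\le u_w$, with equality at $x_i$, we have $h_w\in M_i$. If $w$ is not redundant, then $h_w=u_w$, and these functions list $A_n$ without repetition. If $w$ is redundant, then $h_w\in C_{n+1}$. Set
$$J_{n+1}=\{h_w:w\text{ is redundant}\}.$$

We must show that $J_{n+1}$ is listed without repetition and that $A_{n+1}$ is analytic. Call a finite sequence $s$ *good* for $h\in C_{n+1}$ if $h$ is bounded away from $0$ on the open set
$$O_{n+1}\setminus([s]\times\omega^\omega).$$
This is a Borel condition on $h$, and initial segments of good sequences are good. Two different sequences of the same length cannot both be good, because the corresponding open sets cover $O_{n+1}$, whereas $\inf h(O_{n+1})=0$. Let $Y$ be the relatively Borel set of those $h\in C_{n+1}$ with a good sequence of every length. For $h\in Y$, the good sequences are the initial segments of a single $w(h)\in\omega^\omega$, and $h\to w(h)$ is Borel.

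Suppose $w$ is redundant. Since $u_w$ is bounded away from $0$ on $O_{n+1}$, every initial segment of $w$ is good for $h_w$. Hence $h_w\in Y$ and $w(h_w)=w$, so there is no repetition. Conversely, if $h\in Y$ and $h=h_{w(h)}$, then $w(h)$ is redundant, because $h\notin C_n$. Therefore
$$A_{n+1}=(C_{n+1}\setminus Y)\ \cup\ \{h\in Y:h(x)\ne h_{w(h)}(x)\text{ for some }x\in X\}.$$
The last set is the projection of a Borel subset of $Y\times X$. So $A_{n+1}$ is analytic, and the recursion continues.

The sets $A_n\cup J_{n+1}$, $n\ge0$, partition $M_i$. Each nonempty one receives a jointly l.s.c. Polish topology from its bijection $w\to h_w$ with $\omega^\omega$. ∎

To pass to a compact topology, we shall use members of $D$ as limit points. The next lemma supplies enough of them to avoid using any twice.

**LEMMA B.** *Let $X$ be second countable. There are pairwise disjoint sets $D_0,D_1,\ldots\subset D\setminus\{0\}$ with the following property. If $(g_n)$ is an increasing sequence in $D$ whose supremum is not in $D$, then for all $m$ and $n$ there exist $d\in D_m$ and $n'\ge n$ with $g_n\le d\le g_{n'}$.*

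PROOF. For $d\in D$ put $d^{[k]}=\sup\{e_j:j<k,\ e_j\le d\}$. These functions increase from $0$ and are eventually equal to $d$. Let $\delta(d)$ be the number of distinct ones. Since $(d^{[l]})^{[k]}=d^{[\min(k,l)]}$, the number $\delta(d^{[l]})$ rises from $1$ to $\delta(d)$ in steps of at most one as $l$ increases from $0$. Split $\{2,3,\dots\}$ into infinite sets $I_0,I_1,\dots$, and put $D_m=\{d:\delta(d)\in I_m\}$.

Let $(g_n)$ increase to $f\notin D$. For fixed $k$, the increasing sequence $(g_n^{[k]})_n$ ranges in a finite set, so it is eventually equal to some $v_k\in D$. The $v_k$ increase and lie below $f$, and each $g_n$ lies below some $v_k$. Thus $\sup v_k=f$, and there are infinitely many distinct $v_k$. It follows that $\delta(g_n)\to\infty$.

Given $m$ and $n$, choose $k$ with $g_n=g_n^{[k]}$. Next choose $r\in I_m$ with $r>k+1$, and $n'\ge n$ with $\delta(g_{n'})\ge r$. Some $l$ satisfies $\delta(g_{n'}^{[l]})=r$, and necessarily $l>k$. Then $d=g_{n'}^{[l]}$ is as required. ∎

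**LEMMA C.** *Let $X$ be second countable. Let $M\subset L(X,S)$ be nonempty and contain every member of $D$ that lies below a member of $M$. If $M$ has a jointly l.s.c. Polish topology, then it has a jointly l.s.c. topology that is compact, metrizable and zero-dimensional.*

PROOF. Since $D$ is countable, $M\setminus D$ is Polish. There are therefore a closed set $P\subset\omega^\omega$, possibly empty, and a continuous bijection $p\to\phi_p$ of $P$ onto $M\setminus D$ [6, 7.9]. Define
$$g_n(p)=\sup\{e_j:\ j<n,\ e_j\le\phi_{p'}\text{ for all }p'\in P\cap[p|n]\}\in D.$$
This depends only on $p|n$ and increases with $n$. Joint lower semicontinuity gives $\sup_n g_n(p)=\phi_p$.

We arrange $M\cap D$ into a tree with root $0$ at level $0$. Each node $d$ will carry a clopen set $Q(d)\subset P$, with $Q(0)=P$, such that
$$\text{for each }p\in Q(d)\text{ there is an }n\text{ with }d\le g_n(p).\tag{$*$}$$
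Fix an injection $(d,s)\to m(d,s)$ of $D\times\omega^{<\omega}$ into $\omega$.

Suppose $d$ is a node at level $k$, and let $s\in\omega^k$. By $(*)$ and Lemma B, the open sets
$$\{p\in Q(d)\cap[s]:\ d\vee g_k(p)\le d'\le g_n(p)\text{ for some }n\},\qquad d'\in D_{m(d,s)},$$
cover $Q(d)\cap[s]$. As $P$ is zero-dimensional and second countable, they can be shrunk to pairwise disjoint open sets $Q(d')$ with the same union. These sets are then clopen. Doing this for every $s\in\omega^k$, declare the $d'$ with $Q(d')\ne\emptyset$ to be the children of $d$. They satisfy $(*)$, and so they belong to $M$.

No function occurs twice in this construction. Indeed, the root lies in no $D_m$, and any other node determines $m(d,s)$, hence its parent and its level. Finally, make each unused $d\in M\cap D$ a child of the root, with $Q(d)=\emptyset$ and with no children of its own.

Let $K$ be the set of all paths, finite or infinite, that start at the root. Viewed as a family of subsets of $M\cap D$, it is closed in $2^{M\cap D}$. So $K$ is compact, metrizable and zero-dimensional. For $\pi\in K$ put
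$$\Phi(\pi,x)=\sup_{d\in\pi}d(x).$$
The function $\Phi$ is l.s.c. on $K\times X$, because each condition $d\in\pi$ is open.

It remains to show that $\pi\to\Phi(\pi,\cdot)$ is a bijection onto $M$. Nodes increase along paths, so a finite path gives its last node. Thus the finite paths list $M\cap D$ without repetition. Along an infinite path $(d_k)$, the sets $Q(d_k)$ are nonempty, closed and decreasing, and the points of $Q(d_{k+1})$ share their first $k$ coordinates. They therefore meet in a single point $p\in P$. Each $p\in P$ arises from exactly one infinite path, since the sets attached to the children of $d$ partition $Q(d)$. For this path $g_k(p)\le d_{k+1}\le\phi_p$ for all $k$, so the supremum is $\phi_p$. Thus the infinite paths list $M\setminus D$ without repetition. ∎

We can now prove the main theorem.

**THEOREM 2.** *Let $X$ be an analytic metrizable space. Then $L(X)$ has a compact metrizable topology for which $(f,x)\to f(x)$ is lower semicontinuous and $f\to\inf f$ is continuous. In particular, arg min has closed graph for this topology.*

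PROOF. Using an increasing homeomorphism of $[-\infty,\infty]$ onto $[0,1]$, we may replace $L(X)$ by $L(X,[0,1])$. The family $M=\{u:\inf u=0\}$ is nonempty, hereditary and relatively Borel. By Lemmas A and C, it has a jointly l.s.c. compact metrizable topology. The map
$$[0,1]\times M\to L(X,[0,1]),\qquad(t,u)\to t+(1-t)u,$$
is onto, and its only nontrivial fiber is the closed set $\{1\}\times M$. The quotient topology is therefore compact and metrizable. The infimum of $t+(1-t)u$ is $t$, so $f\to\inf f$ is continuous.

Suppose $f_n\to f$, $x_n\to x$, and $f_n(x_n)\le\alpha$ for all $n$. Write $f_n=t_n+(1-t_n)u_n$, and pass to a subsequence along which $(t_n,u_n)\to(t,u)$. Then $f=t+(1-t)u$ and $u(x)\le\liminf u_n(x_n)$. Hence $f(x)\le\alpha$, and the topology is jointly l.s.c. ∎

For Miller's questions we take $S=\{0,1\}$. The members of $L(X,\{0,1\})$ are the functions $1_U$ with $U$ open. So $K\times X$ has UU exactly when $L(X,\{0,1\})$ has a jointly l.s.c. topology making it homeomorphic to $K$. To obtain $K=2^\omega$, we must remove the isolated points left by Lemma C.

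**LEMMA D.** *Let $X$ be second countable. Suppose $L(X,\{0,1\})$ is the disjoint union of a countable set, a set $M$ satisfying all the hypotheses of Lemma C, and sets $H_r$, $r\in\omega$, each homeomorphic to $2^\omega$ in a jointly l.s.c. topology. Suppose also that for each $f\in L(X,\{0,1\})$ there is an infinite $I_f\subset\omega$ with this property: each point of $\{f=1\}$ has a neighborhood $V$ such that, for all but finitely many $r\in I_f$, every member of $H_r$ equals $1$ on $V$. Then $2^\omega\times X$ has UU.*

PROOF. Give $M$ the topology of Lemma C, and let $M'$ be its perfect kernel with the function $0$ removed, if present. By the Cantor–Bendixson theorem, the set $R$ of nonzero functions outside $M'\cup\bigcup H_r$ is countable. Shrink the sets $I_f$, $f\in R$, to pairwise disjoint infinite sets whose union has infinite complement.

For $f\in R$, form the one-point compactification of the topological sum of the $H_r$ with $r\in I_f$, taking $f$ as the point at infinity. By hypothesis, this topology is jointly l.s.c. Now form the sum of these spaces, the remaining $H_r$, and $M'$. This sum is noncompact, locally compact, separable, metrizable and zero-dimensional, and it has no isolated points. Its one-point compactification is thus a Cantor set. Taking the least function $0$ as the point at infinity preserves joint lower semicontinuity. ∎

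**THEOREM 3.** (a) *For any topological space $X$, the product $2^\omega\times X$ has UU if and only if $\omega^\omega\times X$ has UU.*

(b) *For an analytic metrizable space $X$, these conditions hold if and only if $X$ is not compact.*

PROOF. (a) The "only if" part is in [9]; it follows from the existence of a continuous bijection of $\omega^\omega$ onto $2^\omega$.

Conversely, let $U\subset\omega^\omega\times X$ witness UU. The interiors of the sets $\bigcap_{p\in[s]}U_p$ form a countable base for $X$. Use $U$ to identify $L(X,\{0,1\})$ with $\omega^\omega$. Since $D$ is countable and compact subsets of $\omega^\omega$ are nowhere dense, we can recursively choose pairwise disjoint Cantor sets $H_s\subset[s]\setminus D$, one for each $s\in\omega^{<\omega}$. The complement $M$ of their union is a $G_\delta$ set containing $D$. Let $I_f$ consist of the initial segments of $f$. Because $U$ is open, Lemma D applies, with index set $\omega^{<\omega}$.

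(b) Hrušák observed that if $X$ is compact, then the parameter of the open set $X$ must be isolated [9]. So UU fails in that case.

If $X$ is not compact, choose an infinite closed discrete set $Z=\{z_0,z_1,\dots\}\ne X$, and put $G=X\setminus Z$. By Lemma A, the family $M=\{f:\inf f(G)=0\}$ satisfies the hypotheses of Lemma C. The remaining functions are the constant $1$ and the members of
$$H_r=\{f:\ f=1\text{ on }G\cup\{z_k:k<r\},\ f(z_r)=0\},\qquad r\in\omega.$$
Every set containing $G$ is open. Hence pointwise convergence makes $H_r$ a Cantor set and is jointly l.s.c. on it, and Lemma D applies with $I_f=\omega$. ∎

Finally, we show that the hypothesis on $X$ in Theorem 2 cannot be dropped, even if compact metrizable is weakened to Polish. From now on, $e_j$ and $f_a$ are formed over the space $[0,1]$, with $S=[0,1]$. Call $B\subset2^\omega$ a *transversal* for $X\subset[0,1]$ if $a\to f_a|X$ maps $B$ bijectively onto $L(X,[0,1])$.

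If $L(X)$, or equivalently $L(X,[0,1])$, has a jointly l.s.c. Polish topology, then $X$ has an analytic transversal. Indeed, the map
$$c(f)=\{j:\ e_j|X\le g\text{ for all }g\text{ in some neighborhood of }f\}$$
is Borel and satisfies $f_{c(f)}|X=f$, so its range is one.

Miller [9] constructed a Bernstein set $X$ such that $K\times X$ fails UU for every Polish $K$. Our first example is an analogue for functions, with a different proof. The second adapts his diagonalization.

**EXAMPLE 1.** *There is a set $X\subset[0,1]$ such that $L(X)$ has no jointly l.s.c. Polish topology.*

If $X\subsetneq X'$ and $x\in X'\setminus X$, then the distinct functions $1$ and $1_{X'\setminus\{x\}}$ on $X'$ agree on $X$. So $X$ and $X'$ have no transversal in common. There are only $\mathfrak c$ analytic sets, and it therefore suffices to find a chain of more than $\mathfrak c$ nonempty subsets of $[0,1]$.

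Such chains are classical. Let $\lambda$ be the least cardinal with $2^\lambda>\mathfrak c$. The set $T$ of binary sequences of length less than $\lambda$ has size at most $\mathfrak c$, so we may regard it as a subset of $[0,1]$. The sets $\{s\in T:s\le_{\rm lex}y|\operatorname{dom}s\}$, $y\in2^\lambda$, are distinct and form a chain.

**EXAMPLE 2.** *If $V=L$, there is a coanalytic set $X\subset[0,1]$ such that $L(X)$ has no jointly l.s.c. Polish topology.*

We use the following theorem of Vidnyánszky [11, Theorem 1.3], which formalizes a method of Miller [8]. Assume $V=L$. Let $F\subset(\omega^\omega)^{\le\omega}\times\omega^\omega\times\omega^\omega$ be coanalytic, and suppose each section $F_{(A,p)}$ is cofinal in the Turing degrees. Then there are an enumeration $\{p_\alpha:\alpha<\omega_1\}$ of $\omega^\omega$, a coanalytic set $\{x_\alpha:\alpha<\omega_1\}$, and enumerations $A_\alpha$ of $\{x_\beta:\beta<\alpha\}$ in type at most $\omega$, such that $(A_\alpha,p_\alpha,x_\alpha)\in F$ for all $\alpha$.

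Let $Q$ be the rationals of $[0,1]$, and identify $[0,1]\setminus Q$ with $\omega^\omega$. Write $y<^*x$ if $y(n)<x(n)$ for all large $n$. Choose a closed set $\Gamma\subset\omega^\omega\times2^\omega\times\omega^\omega$ such that the sets
$$B_p=\{a:(p,a,z)\in\Gamma\text{ for some }z\}$$
run through all analytic subsets of $2^\omega$.

A *witness* for $(A,p)$ is a tuple $(a,z,a',z')$ such that $a\ne a'$, both $(p,a,z)$ and $(p,a',z')$ lie in $\Gamma$, and $f_a=f_{a'}=1$ on $Q$ and at every term of $A$. This is a Borel relation. The *exceptional set* of the witness is $\{y:f_a(y)\wedge f_{a'}(y)<1\}$. It is a $\sigma$-compact set of irrationals, and so it is bounded under $<^*$.

Put $(A,p,x)\in F$ if both of the following hold:

(i) $y<^*x$ for each term $y$ of $A$;

(ii) either $(A,p)$ has no witness, or it has a witness recursive in $x$ such that $y<^*x$ for all $y$ in its exceptional set.

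The set $F$ is coanalytic, since "recursive in $x$" involves only a quantifier over Turing machines. Its sections are cofinal in the Turing degrees: take $x$ growing fast enough, and code into the parities of its terms any prescribed real, together with a witness if one exists. The theorem now yields a coanalytic set
$$X=Q\cup\{x_\alpha:\alpha<\omega_1\}.$$

Suppose $B_{p_\alpha}$ is a transversal for $X$. By (i), $x_\alpha$ is not a term of $A_\alpha$. So the members of $B_{p_\alpha}$ representing $1$ and $1_{X\setminus\{x_\alpha\}}$ provide a witness for $(A_\alpha,p_\alpha)$. By (ii), some witness $(a,z,a',z')$ has its exceptional set bounded under $<^*$ by $x_\alpha$. That set misses $Q$ and the $x_\beta$ with $\beta<\alpha$ by definition, and it misses the $x_\beta$ with $\beta\ge\alpha$ by (i). Hence the distinct members $a,a'$ of $B_{p_\alpha}$ both represent the constant $1$ on $X$, a contradiction.

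Consequently, if ZFC is consistent, it does not prove Theorem 2 with "coanalytic" in place of "analytic." We have not determined whether a coanalytic counterexample exists in ZFC alone.

## REFERENCES

1. H. Attouch, *Variational convergence for functions and operators*, Pitman, Boston, 1984.
2. G. Beer, *A Polish topology for the closed subsets of a Polish space*, Proc. Amer. Math. Soc. **113** (1991), 1123–1133.
3. G. Beer and P. Kenderov, *On the arg min multifunction for lower semicontinuous functions*, Proc. Amer. Math. Soc. **102** (1988), 107–113.
4. G. Dal Maso, *An introduction to Γ-convergence*, Birkhäuser, Boston, 1993.
5. R. M. Friedberg, *Three theorems on recursive enumeration*, J. Symbolic Logic **23** (1958), 309–316.
6. A. S. Kechris, *Classical descriptive set theory*, Springer-Verlag, New York, 1995.
7. A. Krzeszowiec, *Uniquely universal sets in $\mathbb R\times\omega$ and $[0,1]\times\omega$*, arXiv:1408.5015.
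8. A. W. Miller, *Infinite combinatorics and definability*, Ann. Pure Appl. Logic **41** (1989), 179–203.
9. A. W. Miller, *Uniquely universal sets*, Topology Appl. **159** (2012), 3033–3041. Questions are cited from arXiv:1106.1629, version of June 7, 2011.
10. E. G. Pytkeev, *Upper bounds of topologies*, Math. Notes **20** (1976), 831–837.
11. Z. Vidnyánszky, *Transfinite inductions producing coanalytic sets*, Fund. Math. **224** (2014), 155–174; arXiv:1209.4267.
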